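# Optimal Rounds and Bits for High-Precision Distributed Convex Optimization under Generic Linear Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the communication needed, in fixed dimension and as $\epsilon\to0$, to minimize a convex loss with Lipschitz gradient plus a convex regularizer under a generic linear perturbation. For almost every perturbation that admits a minimizer, a randomized two-stage method locates that minimizer within $\epsilon$ in $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ rounds. It uses one gradient per round and $(m+o(1))\log_2(1/\epsilon)$ bits in total. Here $m$ is the problem dimension in general, and the dimension of the optimal manifold, flat or curved, when the regularizer is partly smooth on a countable family of manifolds. The loss needs no second-order regularity or semismoothness. For strongly convex losses we also give nonasymptotic bounds.

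Both leading constants are optimal. The bit count cannot be improved for any such partly smooth instance. The round count cannot be improved over the class by any first-order method that evaluates one point per round, nor by any protocol that sends $\ln^{1+o(1)}(1/\epsilon)$ bits.

## 1. Introduction

A distributed optimization method pays for how often its machines synchronize and for how much they send. Li, Chiang & Lee (2020) proposed to lower both costs through manifold identification. Their first stage finds a low-dimensional manifold containing the solution, which shortens the messages. Their second stage takes semismooth Newton steps on it, which gives superlinear convergence.

That guarantee needs flat manifolds, a nondegenerate solution, positive definite generalized Hessians, and a semismooth gradient. The standard assumption on the loss is only that its gradient is Lipschitz. On that class, linear convergence is the best possible in the worst case, even in fixed dimension (Nemirovski & Yudin, 1983). It remains to ask how small the two costs can be on typical problems from the standard class, and whether one method can minimize both.

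We consider $K$ machines and the problem

$$
\min_{w\in\mathbb R^d}\ F(w)-\langle v,w\rangle,\qquad F:=f+\Psi,\quad f:=\sum_{k=1}^K f_k. \tag{1}
$$

Machine $k$ holds the differentiable function $f_k$, and machine 1 also holds the linear term. Throughout, $f$ is convex with $L$-Lipschitz gradient, and $\Psi$ is convex, proper and closed. The functions are otherwise arbitrary, and only the *tilt* $v$ is generic. Our goal is the minimizer $w^*$ of the tilted problem.

The key observation is that a Lipschitz map can be far from affine at every scale around a particular point, but not around a typical one. At a typical point, its squared deviations from affinity have a small sum over the scales. Among the $n=\ln(1/\epsilon)$ scales that a method must cross, most therefore have relative deviation at most about $n^{-1/2}$. A secant step at such a scale reduces the error by about this factor, which suggests $2n/\ln n$ rounds. We prove that this is the correct answer.

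**Contributions.**

- For almost every solvable tilt, one method uses $(2+o(1))n/\ln n$ rounds and $(m+o(1))\log_2(1/\epsilon)$ bits (Theorem 3.3). Neither leading term depends on conditioning. Under a partial smoothness assumption that covers the $\ell_1$, group-LASSO and nuclear norms, $m$ is the dimension of the optimal manifold.
- For strongly convex losses and tilts with density at most $\sigma^{-d}$, the superlinear regime begins once $n$ exceeds a polynomial in $d$, the condition number and $\ln(1/\sigma)$ (Theorem 3.4).
- Both leading constants are optimal (Theorems 5.1 and 5.2). The lower bound on rounds also covers protocols with unrestricted local computation that send $n^{1+o(1)}$ bits.

**Organization.** Section 2 describes the method and Section 3 states its guarantees. Section 4 discusses related work, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendix A.

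## 2. A Method That Saves Rounds and Bits Together

The method combines a slow iteration that always works, fast randomized phases that usually work, and a manifold selection step. We write $B(z,r)$ for a closed Euclidean ball and $C$ for absolute constants.

### 2.1. What Has to Be Communicated?

The machines know $L$ and $\Psi$, compute exactly with real numbers, and share random coins. A *round* is one all-reduce: every machine contributes a vector of integer residues and receives the sum. We charge the bit length of that vector.

The method solves an equation $G(z):=\sum_kG_k(z)=0$ in $\mathbb R^m$, where machine $k$ can evaluate $G_k$ with one gradient of $f_k$. The basic case, with $m=d$, is the normal map of Robinson (1992). Let $\operatorname{prox}$ be the proximal map of $\Psi/L$, and set

$$
G(z)=z-V(z)-v/L,\qquad V(z):=\operatorname{prox}(z)-\nabla f(\operatorname{prox}(z))/L. \tag{2}
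$$

The minimizers of (1) are the points $\operatorname{prox}(z^*)$ with $G(z^*)=0$. The map $V$ is nonexpansive. If $f$ is $(L/\kappa)$-strongly convex, then $V$ is $(1-1/\kappa)$-Lipschitz.

Near $z^*$ the sum $G$ is small, although its terms need not be. Modular arithmetic exploits this. For $U\ge h>0$, the operation $\mathrm{Eval}(z;U,h)$ has machine $k$ round $K\sqrt m\,G_k(z)/h$ to the nearest integer vector $a_k$. With $a=\sum_k a_k$, the vector $ha/(K\sqrt m)$ is within $h/2$ of $G(z)$.

If $\|G(z)\|\le U$, the entries of $a$ are at most $1.5K\sqrt m\,U/h$ in magnitude. They can then be recovered from their residues modulo an integer of size at most $6K\sqrt m\,U/h$. So one round of

$$
m\lceil\log_2(6K\sqrt m\,U/h)\rceil \tag{3}
$$

bits returns $G(z)$ with error at most $h$, provided that $\|G(z)\|\le U$.

### 2.2. A Slow but Safe Iteration

Suppose that for some $A\ge2$, on a ball around $z^*$,

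$$
G\text{ is }A\text{-Lipschitz},\qquad \langle G(z),z-z^*\rangle\ge\|z-z^*\|^2/A. \tag{4}
$$

Given $\|z-z^*\|\le R$, the routine $\mathrm{Slow}(z;R,R')$ repeats

$$
z\leftarrow z-A^{-3}\,\mathrm{Eval}(z;AR,R/(4A)),\qquad R\leftarrow(1-A^{-4}/4)R
$$

until $R\le R'$. If (4) holds on $B(z^*,R)$, an exact step multiplies the distance to $z^*$ by at most $(1-A^{-4})^{1/2}\le1-A^{-4}/2$. Rounding adds at most $A^{-4}R/4$. Hence $\|z-z^*\|\le R$ is preserved, and the routine takes at most $\lceil4A^4\ln(R/R')\rceil$ rounds.

### 2.3. Randomized Secant Phases

Each phase of Algorithm 1 builds a Jacobian from differences at the scale of the current error. It then reuses that matrix for $\ell$ steps, each meant to divide the error by $Q$. Every evaluation point is randomly displaced, because our analysis controls the deviation of $G$ from an affine map only on average over a ball.

> **Algorithm 1.** Given $G$, a point $z^0$ with $\|z^0-z^*\|\le R$, numbers $A\ge2$ and $n\ge3$, and an integer $Q\in[2,n]$, set
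> $$\ell=(m+2)\lceil\ln n\rceil,\quad P=\Big\lceil\frac n{\ell\ln Q}\Big\rceil,\quad r_p=4mRQ^{-\ell p},\quad \theta=\frac1{500m^3A^3Q},\quad c=1-\frac1{2m}.$$
> For $p=0,\dots,P-1$:
>
> 1. Draw $y$ uniformly from $B(z^p,cr_p)$. Apply $\mathrm{Eval}(\cdot\,;Ar_p,\theta r_p)$ at $y$ and at $y+\frac{r_p}{4m}\mathbf e_j$ for $j=1,\dots,m$. Let $\hat J$ be the matrix of difference quotients.
> 2. Set $z_0=z^p$ and $\rho_i=r_pQ^{-i}$. For $i=0,\dots,\ell-1$, draw $y$ uniformly from $B(z_i,c\rho_i)$ and set $z_{i+1}=y-\hat J^{-1}\mathrm{Eval}(y;A\rho_i,\theta\rho_i)$. Go to Step 4 as soon as $\hat J$ is singular or $\|z_{i+1}-z^p\|>r_p$.
> 3. Let $h=r_{p+1}/(12mA)$. If $\mathrm{Eval}(z_\ell;h,h)$ has norm at most $2h$ and passes the fingerprint test, set $z^{p+1}=z_\ell$ and skip Step 4.
> 4. Set $z^{p+1}=\mathrm{Slow}(z^p;\,r_p/(4m),\,r_{p+1}/(4m))$.
>
> Return $z^P$.

### 2.4. Safeguards

After a failed phase, the sum in Step 3 may overflow its modulus and appear small. The *fingerprint test* detects this. In the same round, the machines also add the vectors $a_k$ modulo a prime drawn uniformly from the first $\lceil(nKmA)^{C}\rceil$ primes, and compare the result with the decoded sum.

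Step 4 crosses the same range of scales as a successful phase. The radii $r_p$ are therefore fixed in advance.

### 2.5. Manifold Selection

Following Lewis (2002), $\Psi$ is *partly smooth* at $w$ relative to a $C^2$ manifold $\mathcal M$ when three conditions hold. Its restriction to $\mathcal M$ is $C^2$ near $w$, the affine hull of $\partial\Psi(w)$ is parallel to the normal space, and $\partial\Psi$ is continuous at $w$ along $\mathcal M$.

**Assumption 2.1.** *The domain of $\partial\Psi$ is a disjoint union of countably many known $C^2$ manifolds, and $\Psi$ is partly smooth at each point relative to the manifold containing it.*

Examples are the $\ell_1$ and group-LASSO norms with their support manifolds, the nuclear norm with its fixed-rank manifolds (Daniilidis et al., 2014), and $\Psi=0$. We write $\mathcal M^*$ for the manifold containing $w^*$.

Cover each manifold by a fixed countable list of charts that, after permuting coordinates, have the form $\varphi(u)=(u,\gamma(u))$. Here $u$ ranges over an open subset of $\mathbb R^m$. Stationarity in a chart is the equation

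$$
G(u)=\nabla(F\circ\varphi)(u)-D\varphi(u)^\top v=0. \tag{5}
$$

For a small target $\epsilon$, the **two-stage method** sets

$$
n=\lceil\ln(1/\epsilon)\rceil,\qquad A=\ln n,\qquad Q=\lceil\sqrt n\,e^{-\sqrt{\ln n}}\rceil.
$$

The first stage computes $\hat z=\mathrm{Slow}(0;\sqrt A,1/n)$ for (2), and sets $\hat w=\operatorname{prox}(\hat z)$. The second stage runs Algorithm 1 with $R=1/n$, in one of two ways.

- For general $\Psi$, it starts from $\hat z$ on (2) and returns $\operatorname{prox}(z^P)$.
- Under Assumption 2.1, it takes the manifold $\mathcal M$ containing $\hat w$ and the first chart whose image contains $\mathcal M\cap B(\hat w,2/n)$. It starts from $\varphi^{-1}(\hat w)$ on (5) and returns $\varphi(z^P)$. If $\dim\mathcal M=0$, it returns $\hat w$.

If a step is undefined, the method stops. The analysis accounts for this event.

## 3. Analysis

We first bound the nonlinearity of $G$ around a typical point, and then show that this quantity controls the cost of Algorithm 1.

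### 3.1. Few Scales Are Far from Affine

Let $J_r(z)$ be the average of $DG$ over $B(z,r)$. With $\xi$ uniform in the unit ball, define

$$
\begin{aligned}
\Delta(z;\rho,r)&=\rho^{-2}\,\mathbb E\|G(z+\rho\xi)-G(z)-\rho J_r(z)\xi\|^2,\\
X_p(z)&=\sum_{i=0}^{\ell-1}\Delta(z;r_pQ^{-i},r_p),\qquad S(z)=\sum_{p=0}^{P-1}X_p(z).
\end{aligned}
$$

Adding a constant to $G$ does not change $S$.

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^m$ be a cube of side $2mr_0$, and let $G$ be $\Lambda$-Lipschitz on the concentric cube of three times that side. For every $\lambda\ge0$, the set of $z\in\Omega$ with*

$$
S(z)>Cm^5\ell\Lambda^2(1+\lambda)
$$

*has measure at most $2e^{-\lambda}|\Omega|$.*

The threshold does not grow with the number of phases. The exponential tail is needed because the map from tilts to solutions can distort volume by a factor exponential in $d$.

### 3.2. Cost of the Fast Phases

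**Lemma 3.2.** *Suppose that (4) holds on $B(z^*,3r_0)$ and that $\|J_r(z^*)^{-1}\|\le A$ for all $r\le r_0$. With probability at least $1-2/n^2$, Algorithm 1 returns a point within $Re^{-n}$ of $z^*$, using at most*

$$
\bar t:=\Big(1+\frac1{\ln n}\Big)\frac n{\ln Q}+Q^2\,(1+S(z^*))\,(mA\ln n)^{C} \tag{6}
$$

*rounds and at most $m\bar t\,(\log_2Q+C\ln(KmA))$ bits.*

### 3.3. Superlinear Convergence for Generic Tilts

**Theorem 3.3.** *Fix $f_1,\dots,f_K$ and $\Psi$ as in Section 1. For Lebesgue-almost every $v$ for which (1) has a minimizer, the minimizer $w^*$ is unique and the following holds as $\epsilon\to0$. With probability tending to one, the two-stage method returns a point within $\epsilon$ of $w^*$ using at most*

$$
(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\ \text{ rounds}\qquad\text{and}\qquad(m+o(1))\log_2(1/\epsilon)\ \text{ bits}.
$$

*Each machine evaluates one gradient per round. Here $m=d$ in general, and $m=\dim\mathcal M^*$ under Assumption 2.1.*

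The $o(1)$ terms depend on the instance and on $v$. Under strong convexity we obtain bounds that are uniform over the class.

**Theorem 3.4.** *Let $f$ be $(L/\kappa)$-strongly convex. Let $v$ be random with density at most $\sigma^{-d}$, and suppose that the zero of (2) always satisfies $\|z^*\|\le R$. Put*

$$
n=\ln(R/\epsilon),\qquad \Gamma=(2d\kappa\ln n)^{C}\ln(3+LR/\sigma),
$$

*and assume $n\ge\max\{3,4\Gamma\}$. Run Algorithm 1 on (2) with $z^0=0$, $A=2\kappa$ and $Q=\lceil\sqrt{n/\Gamma}\rceil$. With probability at least $1-4/n^2$ over $v$ and the coins, $\|\operatorname{prox}(z^P)-w^*\|\le\epsilon$, and the cost is at most*

$$
\Big(2+\frac4{\ln n}\Big)\frac{n}{\ln(n/\Gamma)}\ \text{ rounds}\qquad\text{and}\qquad\Big(1+\frac{C\ln(2Kd\kappa)}{\ln(n/\Gamma)}\Big)\,d\log_2(R/\epsilon)\ \text{ bits}.
$$

**Remark 3.5.** Unit-step semismooth Newton has no guarantee of this kind. Let $d=1$, $\Psi=0$ and $f'(x)=x+\vartheta(x)$, where $\vartheta$ is a sawtooth with slopes $\pm1/4$ and $|\vartheta|\le\epsilon/80$. For every $v$, a Newton step with a one-sided derivative turns an error $E\ge\epsilon$ into an error of at least $E/5-\epsilon/30\ge E/6$. From a unit error it therefore needs $\Omega(\ln(1/\epsilon))$ steps. Pointwise derivatives respond to the fine oscillation, whereas differences at the current scale average it out.

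## 4. Related Work

**Manifold Identification.** The two-stage design and the goal of reducing both costs come from Li et al. (2020), who list curved manifolds as future work. We use the identification theorem of Hare & Lewis (2004) and the generic nondegeneracy theorem of Drusvyatskiy & Lewis (2011). Unlike Li et al., we require a convex loss.

**Superlinear Methods.** Generalized Newton methods converge superlinearly under semismoothness and nonsingularity (Qi & Sun, 1993), and can fail on merely Lipschitz equations (Kummer, 1988). Charisopoulos & Davis (2022) treat sharp semismooth minimization. Rates of the form $(\mathrm{const}/t)^{t/2}$ after $t$ steps are known for classical quasi-Newton methods when the Hessian is Lipschitz (Rodomanov & Nesterov, 2022; Jin & Mokhtari, 2023). Our results give the same exponent without Hessian regularity and show that it is optimal in that setting. Reusing a Jacobian over many steps goes back to Shamanskii (1967).

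**Communication Complexity.** Tsitsiklis & Luo (1987) proved an $\Omega(d\log(1/\epsilon))$ bit lower bound by counting, and Theorem 5.1 is a local version of that argument. Quantized gradient methods attain this order with an extra factor depending on the condition number (Korhonen & Alistarh, 2021). Removing that factor has relied on more structure, such as least squares (Ghadiri et al., 2024) or Lipschitz Hessians (Islamov et al., 2021). Modular quantization appears in Lu & De Sa (2020). Our round lower bound is a pointer-chasing argument (Nisan & Wigderson, 1993), related to the worst-case curve-intersection bound of Assadi et al. (2019).

**Smoothed Analysis and Quantitative Differentiation.** Theorem 3.4 is a smoothed analysis in the sense of Spielman & Teng (2004). Cortild & Cartis (2026) obtain linear rates for randomly perturbed convex problems. The mean estimate behind Lemma 3.1 is a form of the theorem of Dorronsoro (1985), and the passage to exponential tails is the energy inequality for martingales (Garsia, 1973). We prove both in order to track the dimension.

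## 5. Lower Bounds

Here a *protocol* may perform arbitrary local computation and use random coins. In each round the machines simultaneously broadcast self-delimiting bit strings. This includes all-reduce protocols.

**Theorem 5.1.** *Fix any $f_1,\dots,f_K$ and $\Psi$ as in Section 1, with $K\ge2$ and Assumption 2.1. Fix any protocols for the accuracies $\epsilon_j=2^{-j}$. For almost every $v$ for which (1) has a minimizer, and every $\eta>0$, the probability that machine 2 outputs a point within $\epsilon_j$ of $w^*$ after receiving at most $(\dim\mathcal M^*-\eta)j$ bits tends to zero as $j\to\infty$.*

**Theorem 5.2.** *Let $\eta\in(0,1/4)$, $d=1$, $K=2$ and $\Psi=0$. Let $v$ be uniform on $[0,1]$ and known to both machines. There is a distribution over pairs $(f_1,f_2)$, independent of $\epsilon$, in which each function is $\frac14$-strongly convex with $\frac34$-Lipschitz derivative, and for which the following holds for all sufficiently large $n=\ln(1/\epsilon)$.*

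*Consider any randomized method with at most $(2-5\eta)n/\ln n$ rounds that is either*

*(a) a method that receives the exact values and derivatives of $f_1$ and $f_2$ at one point per round, or*

*(b) a protocol that sends at most $n^{1+\eta/3}$ bits and whose output is determined by the transcript, $v$ and the coins.*

*Then its output is within $\epsilon$ of $w^*$ with probability at most $\eta$.*

The output convention in (b) costs only one extra round and $O(n)$ bits. Adding a known quadratic in further coordinates extends the theorem to every $d$. If a method of either type satisfied Theorem 3.3 with a round constant below 2, dominated convergence would contradict Theorem 5.2 for small $\eta$.

## 6. Conclusions

Under a generic tilt, a Lipschitz gradient is enough for superlinear convergence on convex regularized problems, and one method attains the optimal leading constants for both rounds and bits. For partly smooth regularizers, solving the problem asymptotically costs as many bits as transmitting its solution.

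These results concern the tilted problem at very high precision. The polynomial in Theorem 3.4 has not been optimized, and we make no claim of practical speed. Losses with more regularity may admit fewer rounds. It remains open whether the polynomial dependence on $\kappa$ can be made logarithmic, and whether unmodified BFGS attains the optimal rate.

## A. Proofs

We use three published facts.

- **(F1)** A locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ sends null sets to null sets. The points where it is nondifferentiable or has a singular derivative also have null image. This follows from Rademacher's theorem and the area formula (Evans & Gariepy, 1992).
- **(F2)** For a proper convex $F$ and almost every $v$, the function $F-\langle v,\cdot\rangle$ has at most one minimizer $w^*$, and it satisfies $v\in\operatorname{relint}\partial F(w^*)$ (Drusvyatskiy & Lewis, 2011).
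- **(F3)** Let the closed convex function $\Psi$ be partly smooth at $w^*$ relative to $\mathcal M$, and let $y^*\in\operatorname{relint}\partial\Psi(w^*)$. If $w_j\to w^*$, $\Psi(w_j)\to\Psi(w^*)$ and $\operatorname{dist}(y^*,\partial\Psi(w_j))\to0$, then $w_j\in\mathcal M$ for all large $j$ (Hare & Lewis, 2004).

### A.1. Proof of Lemma 3.1

Partition $\Omega$ into *level-$p$ cubes* of side $2mr_p$. These partitions are nested because $Q^\ell$ is an integer.

**Step 1: a mean bound.** We claim that every level-$p$ cube $\Omega'$ satisfies

$$
\frac1{|\Omega'|}\int_{\Omega'}\sum_{q\ge p}X_q\le Cm^5\ell\Lambda^2. \tag{7}
$$

Let $\bar z$ be its center. Take a $(1/r_p)$-Lipschitz cutoff $\chi$ with values in $[0,1]$ that equals one on the concentric cube of side $(2m+2)r_p$ and vanishes outside the concentric cube of side $(2m+4)r_p$. Put $H=\chi\cdot(G-G(\bar z))$. Replacing $G$ by $H$ does not change $X_q$ on $\Omega'$ for $q\ge p$. The support of $H$ has volume at most $e^2|\Omega'|$, and $\|DH\|_F\le4m^{3/2}\Lambda$. Hence

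$$
\int\|DH\|_F^2\le16e^2m^3\Lambda^2|\Omega'|.
$$

Let $b(\omega)=\mathbb E\,e^{\mathrm i\langle\omega,\xi\rangle}$. Then $|b|\le1$ and $|1-b(\omega)|\le\|\omega\|$. The divergence theorem also gives $|b(\omega)|\le m/\|\omega\|$.

For fixed $\xi$, the function $z\mapsto\rho^{-1}(H(z+\rho\xi)-H(z))-J_r(z)\xi$, with $J_r$ computed from $H$, is obtained from $H$ by the Fourier multiplier

$$
\rho^{-1}\big(e^{\mathrm i\rho\langle\omega,\xi\rangle}-1\big)-\mathrm i\langle\omega,\xi\rangle\,b(r\omega).
$$

For $\rho\le r$, the three bounds on $b$ bound its modulus by $2\|\omega\|$, by $2r\|\omega\|^2$ and by $(m+2)/\rho$, respectively. When $r=r_q$ and $r_{q+1}\le\rho\le r_q$, the modulus is therefore at most

$$
3m\|\omega\|\min\{1,\ r_q\|\omega\|,\ (r_{q+1}\|\omega\|)^{-1}\}.
$$

The squares of these minima sum to at most 4 over $q$. Indeed, the indices with $r_q\|\omega\|\le1$ and those with $r_{q+1}\|\omega\|\ge1$ each contribute at most $4/3$, and at most one index remains. Plancherel's theorem bounds $\int\sum_{q\ge p}X_q$, computed from $H$, by $36m^2\ell\int\|DH\|_F^2$. This proves (7).

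**Step 2: discretization.** With $\nu$ uniform on the unit sphere, the divergence theorem gives

$$
J_r(z)=\frac mr\,\mathbb E\big[G(z+r\nu)\nu^\top\big]. \tag{8}
$$

Thus $J_r$ is $(m\Lambda/r)$-Lipschitz in $z$. By the triangle inequality in $L^2$, the function $\sqrt{X_p}$ is Lipschitz with constant $\sqrt\ell\,(m+2)\Lambda/r_{p+1}$.

Let $Y_p(z)$ be the infimum of $X_p$ over the level-$(p+2)$ cube containing $z$. That cube has diameter $2m^{3/2}r_{p+2}$, so

$$
X_p\le2Y_p+72m^5\ell\Lambda^2Q^{-2\ell}.
$$

Since $P\le Q^{2\ell}$, we obtain $S\le2\sum_pY_p+72m^5\ell\Lambda^2$.

**Step 3: the tail.** Let $z$ be uniform in $\Omega$, and let $\mathcal F_p$ be generated by the level-$p$ cubes. Then $Y_p$ is $\mathcal F_{p+2}$-measurable. By (7) and the pointwise bound $X_q\le4\ell\Lambda^2$,

$$
\mathbb E\Big[\sum_{q\ge p}Y_q\ \Big|\ \mathcal F_{p+2}\Big]\le\beta:=Cm^5\ell\Lambda^2.
$$

For each integer $j\ge1$, sum successively over the largest index to get

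$$
\mathbb E\Big(\sum_pY_p\Big)^j\le j!\sum_{p_1\le\dots\le p_j}\mathbb E[Y_{p_1}\cdots Y_{p_j}]\le j!\,\beta^j.
$$

Hence $\mathbb E\exp(\sum_pY_p/(2\beta))\le2$. Markov's inequality completes the proof. □

### A.2. Proof of Lemma 3.2

We maintain the invariant $\|z^p-z^*\|\le r_p/(4m)$, which holds for $p=0$. While it holds, the exit rule in Step 2 keeps all evaluations of phase $p$ inside $B(z^*,3r_p)$.

**Soundness.** In Step 3, the true and decoded integer sums have entries of magnitude at most $(KmAQ)^{O(\ell)}$. If they differ, a nonzero entry of their difference has $O(\ell\ln(KmAQ))$ prime divisors. For a large enough constant in Section 2.4, the fingerprint therefore misses the difference with probability at most $1/(Pn^2)$.

If the decoding is correct and Step 3 accepts, then $\|G(z_\ell)\|\le3h$. By (4), $\|z_\ell-z^*\|\le3Ah=r_{p+1}/(4m)$. Step 4 also preserves the invariant, by Section 2.2. So with probability at least $1-1/n^2$ the invariant always holds, and $\|z^P-z^*\|\le RQ^{-\ell P}\le Re^{-n}$.

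**Good evaluations.** Fix a phase that starts with the invariant, and write $J=J_{r_p}(z^*)$. Assign radius $\rho=r_p$ to the evaluations in Step 1, and radius $\rho=\rho_i$ to evaluation $i$ in Step 2. Call an evaluation point $y$ *good* if

$$
\|G(y)-J(y-z^*)\|\le\theta\rho.
$$

Each point in Step 1 is uniform in a ball of radius $c\rho$ contained in $B(z^*,\rho)$. The same holds in Step 2 whenever $\|z_i-z^*\|\le\rho_i/(4m)$. In these cases $\|G(y)\|\le A\rho$, so Eval is accurate. Since $c^m\ge1/2$, Markov's inequality gives

$$
\Pr(y\text{ is not good})\le2\Delta(z^*;\rho,r_p)/\theta^2. \tag{9}
$$

At a good point, Eval returns $J(y-z^*)$ with error at most $2\theta\rho$. If all points in Step 1 are good, then $\|\hat J-J\|\le16m^{3/2}\theta\le1/(2A)$, and so $\|\hat J^{-1}\|\le2A$. A good evaluation in Step 2 then yields

$$
\|z_{i+1}-z^*\|\le2A(16m^{3/2}+2)\theta\rho_i\le\frac{\rho_{i+1}}{12mA^2}.
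$$

By induction, (9) applies to every evaluation in Step 2 that is preceded only by good ones. If all evaluations are good, the exit rule is not triggered and $\|G(z_\ell)\|\le h$, so Step 3 accepts. Conditionally on the past, phase $p$ therefore reaches Step 4 with probability at most $2(m+2)X_p(z^*)/\theta^2$.

**Cost.** Let $N$ count the phases that start with the invariant and reach Step 4. The conditional bounds give $\mathbb E\,e^N\le\exp(4(m+2)S(z^*)/\theta^2)$. Thus, with probability at least $1-1/n^2$,

$$
N\le4(m+2)S(z^*)/\theta^2+2\ln n.
$$

Steps 1–3 use at most

$$
P(\ell+m+2)\le\Big(1+\frac1{\ln n}\Big)\frac n{\ln Q}+2\ell
$$

rounds. Each use of Step 4 takes at most $\lceil4A^4\ell\ln Q\rceil$ rounds. This proves (6).

Every call to Eval has $U/h\le A/\theta$, so by (3) it costs $m(\log_2Q+O(\ln(KmA)))$ bits. The fingerprints cost $O(Pm\ln(nKmA))$ bits in total. Since $P\ln n\le P\ell\le\bar t$, they fit within the stated bound. □

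### A.3. Proof of Theorem 3.3

Write $S_n$ for $S$ with the parameters of the second stage. We first show that every locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ satisfies

$$
S_n(z)\le\ln^3n\quad\text{for all large }n,\text{ at almost every }z. \tag{10}
$$

Cover a compact subset of the domain by grid cubes of side $2mr_0=8m^2/n$, and apply Lemma 3.1 with $\lambda=2\ln n$. Its threshold is $O(\ln^2n)$, and the exceptional set has measure $O(n^{-2})$. The Borel–Cantelli lemma gives (10).

**General regularizers.** The zeros of (2) are the preimages of $v$ under the Lipschitz map $L(I-V)$. By (F1) and (10), for almost every $v$, each zero $z^*$ satisfies (10) and has a nonsingular derivative $DG(z^*)$. Fix such a $v$ and such a zero.

Since $V$ is nonexpansive, $G$ is monotone and 2-Lipschitz, and $\langle G(z),z-z^*\rangle\ge\frac12\|G(z)\|^2$. By nonsingularity, there are $\alpha,s>0$ for which the right side is at least $\alpha\|z-z^*\|^2$ on $B(z^*,s)$. Monotonicity along rays from $z^*$ extends this to

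$$
\langle G(z),z-z^*\rangle\ge\alpha\|z-z^*\|\min\{\|z-z^*\|,s\}\qquad\text{for all }z.
$$

In particular, $z^*$ and $w^*$ are unique. For large $n$, condition (4) holds on $B(z^*,\sqrt A)$, and this ball contains the origin. The first stage therefore ends with $\|\hat z-z^*\|\le1/n$. It uses a number of rounds and bits polynomial in $\ln n$.

By (8), $J_r(z^*)\to DG(z^*)$ as $r\to0$. Since $r_0\to0$ and $A\to\infty$, Lemma 3.2 applies for large $n$. We have $\ln Q=(\frac12+o(1))\ln n$. The second term of (6) is at most $ne^{-2\sqrt{\ln n}}(\ln n)^{O(1)}=o(n/\ln n)$. Hence

$$
\bar t=(2+o(1))\frac n{\ln n},\qquad m\bar t\,(\log_2Q+C\ln(KmA))=(m+o(1))\frac n{\ln2}.
$$

The proximal map is nonexpansive, so the output is within $e^{-n}/n\le\epsilon$ of $w^*$.

**Partly smooth regularizers.** By (F2), we may also assume that $y^*:=v-\nabla f(w^*)$ lies in $\operatorname{relint}\partial\Psi(w^*)$. As $n\to\infty$, we have $\hat w\to w^*$, and $L(\hat z-\hat w)\in\partial\Psi(\hat w)$ tends to $y^*$. The subgradient inequalities at $\hat w$ and $w^*$ give $\Psi(\hat w)\to\Psi(w^*)$. By (F3), $\hat w\in\mathcal M^*$ for large $n$.

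If $\dim\mathcal M^*=0$, then $\hat w=w^*$ eventually and we are done. Otherwise, $\|\hat w-w^*\|\le1/n$ implies that the selected chart is eventually the first chart whose image contains $w^*$.

There are countably many charts, so we may discard a null set of tilts for each. Fix a chart $\varphi(u)=(u,\gamma(u))$ and split $v=(v',v'')$ accordingly. Equation (5) holds exactly when $v=\Theta(u,v'')$, where

$$
\Theta(u,v'')=\big(\nabla(F\circ\varphi)(u)-D\gamma(u)^\top v'',\ v''\big). \tag{11}
$$

This map is locally Lipschitz, and $\det D\Theta=\det DG(u)$ wherever $\Theta$ is differentiable.

Let $E$ be the null set on which (10) fails for $\nabla(F\circ\varphi)$ or for one of the maps $\nabla\gamma_j$. By (F1), for almost every $v$, every zero $u^*$ of (5) lies outside $E$ and has a nonsingular derivative. Since $\sqrt{S_n(u^*)}$ is a seminorm of the underlying map, the map (5) has $S_n(u^*)=O(\ln^3n)$.

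At $u^*=\varphi^{-1}(w^*)$, the matrix $DG(u^*)$ is the second derivative of a function at a minimizer. It is therefore symmetric and positive semidefinite, and by nonsingularity it is positive definite. So the hypotheses of Lemma 3.2 hold for large $n$. The starting point is within $1/n$ of $u^*$ because $\varphi^{-1}$ selects coordinates.

The preceding cost calculation now applies with $m=\dim\mathcal M^*$. Since $\varphi$ is locally Lipschitz, the final error is $O(e^{-n}/n)$, which is at most $\epsilon$ for large $n$. □

### A.4. Proof of Theorem 3.4

The map (2) is 2-Lipschitz and $(1/\kappa)$-strongly monotone. Thus $\langle DG\,u,u\rangle\ge\|u\|^2/\kappa$ almost everywhere, and the averages $J_r$ inherit this inequality. Lemma 3.2 applies with $A=2\kappa$.

The function $S$ does not depend on $v$. Also $v=L(z^*-V(z^*))$ is a $2L$-Lipschitz function of $z^*$, so every measurable $E$ satisfies

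$$
\Pr(z^*\in E)\le(2L/\sigma)^d|E|.
$$

Apply Lemma 3.1 to the cube of side $8d^2R$ centered at the origin, with

$$
\lambda=d\ln(1+16d^2LR/\sigma)+2\ln n.
$$

With probability at least $1-2/n^2$, we get $S(z^*)\le(2d\ln n)^{O(1)}\ln(3+LR/\sigma)$. Since $Q^2\le4n/\Gamma$, a large enough constant in $\Gamma$ makes the second term of (6) at most $n/\ln^2n$. Therefore

$$
\bar t\le\Big(1+\frac2{\ln n}\Big)\frac n{\ln Q}.
$$

Both claims follow from Lemma 3.2 and $\ln Q\ge\frac12\ln(n/\Gamma)$. □

### A.5. Proof of Theorem 5.1

Fix a chart of dimension $m\ge1$, a closed ball $W$ in its domain, and a bounded box of tilts. Let $\mathcal V$ be the set of tilts in that box whose minimizer lies in $\varphi(W)$.

Fix the coins. With at most $b$ bits received, machine 2 has at most $2^{b+1}$ possible outputs. If one of them is within $\epsilon_j$ of $w^*=\varphi(u)$, then $u$ lies in a ball of radius $\epsilon_j$ determined by that output. The map (11) is Lipschitz on the relevant compact set. Hence each output serves a subset of $\mathcal V$ of measure $O(\epsilon_j^m)$.

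Take $b=(m-\eta)j$ and average over the coins. The probability in the theorem has integral $O(2^{-\eta j})$ over $\mathcal V$. These integrals are summable, so the probability tends to zero almost everywhere on $\mathcal V$. Countably many charts, balls, boxes and values of $\eta$ suffice. For $m=0$ there is nothing to prove. □

### A.6. Proof of Theorem 5.2

**Construction.** Choose a large $k_0$, depending on $\eta$. For $k\ge k_0$, put

$$
\delta_k=\frac1{\sqrt k\ln k},\qquad N_k=\lceil k^\eta\rceil,\qquad B_k=4\lceil N_k\sqrt k\ln^3k\rceil.
$$

We require $\delta_{k_0}\le1/8$, $N_{k_0}\ge e^4$ and $96\sum_{k\ge k_0}\delta_k^2\le\eta/2$.

The interval $[0,1)$ is the only cell of level $k_0$. Each cell of level $k$ splits into $B_k$ equal half-open cells of level $k+1$. Each level-$k$ cell $I$ receives an independent *amplitude* $a_I$, uniform on $\{\delta_kj/N_k:1\le j\le N_k\}$. Machine 1 owns the odd levels and machine 2 the even levels.

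Let $\psi$ be the $C^1$ function supported on $[0,1]$ whose second derivative equals $1,-1,-1,1$ on the four quarters. Put $\psi_I(x)=|I|^2\psi((x-\inf I)/|I|)$, and define

$$
f_i(x)=x^2/4+\sum_{I\text{ live and owned by }i}a_I\psi_I(x).
$$

On a cell owned by $i$, the part of $f_i$ built from coarser levels has a constant second derivative. The cell is *live* if this constant is within $1/8$ of $1/2$.

All partial sums have second derivative in $[1/4,3/4]$ almost everywhere, and their first derivatives converge uniformly. So each $f_i$ has the required properties. It depends only on its owner's amplitudes.

**The path to the solution.** Let $g=f_1'+f_2'$, and let $g_k$ be its partial sum over levels below $k$. The function $g_k$ is affine on every level-$k$ cell and agrees with $g$ at its endpoints. Hence the level-$k$ cell $I_k$ containing $w^*=g^{-1}(v)$ also contains $g_k^{-1}(v)$. By induction, $I_k$ is determined by $v$ and the amplitudes of $I_{k_0},\dots,I_{k-1}$.

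For fixed amplitudes, the partial sums of each $f_i''$ form a martingale under Lebesgue measure on $[0,1)$. By Kolmogorov's inequality, the cells that are not live cover measure at most $64\sum\delta_k^2$. Since $w^*$ has density at most $3/2$, all cells $I_k$ are live except with probability $\eta/2$.

Let $u_k$ be the relative position of $g_k^{-1}(v)$ in $I_k$. It is uniform on $[0,1)$, so $\Pr(|\psi'(u_k)|<1/\ln k)\le4/\ln k$. Call level $k$ *regular* if $I_k$ is live and $|\psi'(u_k)|\ge1/\ln k$. Regularity is determined by $v$ and the earlier amplitudes on the path.

*At a regular level, different values of $a_{I_k}$ lead to different cells $I_{k+1}$.* To see this, let $s\in[1/2,3/2]$ be the slope of $g_k$ on $I_k$. For amplitude $a$, the relative position $u$ of $g_{k+1}^{-1}(v)$ in $I_k$ solves

$$
s(u-u_k)+a\psi'(u)=0.
$$

Since $\psi'$ is 1-Lipschitz, this gives $|\psi'(u)|\ge|\psi'(u_k)|/(1+2\delta_k)\ge1/(2\ln k)$. Subtracting the equation for another pair $(\tilde a,\tilde u)$ gives $|a-\tilde a|\,|\psi'(u)|\le2|u-\tilde u|$. Therefore

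$$
|u-\tilde u|\ge\frac{\delta_k}{4N_k\ln k}>\frac1{B_k},
$$

as claimed.

Let $T$ be the last level whose cells have length at least $n\epsilon$. Since $\sum_{k<T}\ln B_k=(\frac12+\eta+o(1))T\ln T$,

$$
T=\Big(\frac2{1+2\eta}+o(1)\Big)\frac n{\ln n}.
$$

The number of rounds is thus at most $(1-c')T$ for some $c'=c'(\eta)>0$ and all large $n$. The point $w^*$ is within $\epsilon$ of an endpoint of $I_T$ with probability at most $3/n$.

Let $\mathcal E$ be the event that the output lies in $I_T$ and all path cells are live. It suffices to prove $\Pr(\mathcal E)=o(1)$. The expected number of irregular levels below $T$, counted on $\mathcal E$, is at most $\sum_{k<T}4/\ln k=o(T)$.

**Case (a).** Treat the output as one more query, and let $\tau_k$ be the index of the first query in $I_k$. Answers outside $I_k$ do not depend on $a_{I_k}$, so neither does that query. At a regular level, it lies in $I_{k+1}$ with probability at most $1/N_k$.

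The expected number of $k<T$ with $\tau_{k+1}=\tau_k$, counted on $\mathcal E$, is therefore $o(T)$. On $\mathcal E$, however, the $\tau_k$ are finite and nondecreasing for $k\le T$, so the round limit forces $\Omega(T)$ such equalities. Markov's inequality gives $\Pr(\mathcal E)=o(1)$.

**Case (b).** Give each machine all of its own amplitudes, and fix $v$ and all coins. Let $\Pi_t$ be the transcript after $t$ rounds, and let $\Pi$ be the whole transcript. Conditionally on $\Pi_t$, the two inputs remain independent.

For a level-$k$ cell $I$, let $\pi_t(I)$ be the conditional probability of the true value of $a_I$, given $\Pi_t$ and the amplitudes of the ancestors of $I$. By independence, only the ancestors with the same owner matter. Say that $I$ is *exposed* at the first $t$ with $\pi_t(I)\ge N_k^{-1/2}$. No cell is exposed at time zero. Let $\tau_k$ be the exposure time of $I_k$, with $\tau_k=\infty$ if it is never exposed. Set $T_0=\lceil T/\ln T\rceil$.

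*Few cells are exposed.* The process $Z_t=1/(N_k\pi_t(I))$ is the ratio of the likelihoods of $\Pi_t$ without and with conditioning on $a_I$, both given the ancestors. It is a positive supermartingale with $Z_0=1$. So $-\ln Z_t$ is a submartingale, whose final expectation is the mutual information $\mathrm I(a_I;\Pi\mid\text{ancestors})$.

Stop at exposure or at the last round, and call the stopped value $Z$. Then

$$
\mathbb E[Z-1-\ln Z]\le\mathrm I(a_I;\Pi\mid\text{ancestors}).
$$

The integrand is nonnegative. Upon exposure it is at least $\frac12\ln N_k-1\ge1$. Hence this mutual information bounds the probability that $I$ is exposed.

Order the cells level by level. The amplitudes are independent, so conditioning on all earlier amplitudes instead of only the ancestors can only increase the information. The chain rule now gives

$$
\mathbb E\,\#\{\text{exposed cells}\}\le\mathrm H(\Pi)\le n^{1+\eta/3}. \tag{12}
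$$

*Most path cells must be exposed.* Condition on $\Pi$ and the path amplitudes before a regular level $k$. At most one value of $a_{I_k}$ puts the output in $I_{k+1}$. If this value occurs while $I_k$ is unexposed, its conditional probability is below $N_k^{-1/2}$. So for $k<T$,

$$
\Pr(\mathcal E,\ k\text{ regular},\ \tau_k=\infty)\le N_k^{-1/2}. \tag{13}
$$

*Path cells are rarely exposed early.* Call level $k$ *premature* if $\tau_k<\infty$ and $\tau_k\le\tau_j$ for some regular level $j\in[T_0,k)$ of the opposite parity.

Fix a cell $I$ and a time $t$. Condition on $\Pi_{t-1}$ and on the entire input of the owner of $I$. This determines whether $I$ is exposed at time $t$, because the owner's posterior after round $t$ depends only on $\Pi_{t-1}$ and its own message. The other input still has its distribution given $\Pi_{t-1}$.

Reveal the other machine's amplitudes along the ancestors of $I$, from the top down, for as long as the path follows them. At each of its regular levels, at most one value keeps the path directed toward $I$. The conditional probability of that value is known before the amplitude is revealed.

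For $I$ to be a premature path cell exposed at time $t$, this probability must be below $N_{T_0}^{-1/2}$ at some such level. At the first level where that happens, the path must take the unlikely value. This has probability at most $N_{T_0}^{-1/2}$. Summing over $I$ and $t$, and using (12),

$$
\mathbb E\,\#\{\text{premature levels}\}\le N_{T_0}^{-1/2}\,n^{1+\eta/3}=o(T). \tag{14}
$$

*Counting rounds.* Call $k\in[T_0,T)$ *orderly* if it is regular, has $\tau_k<\infty$, and is not premature. Average (13) and (14) over $v$ and the coins, and add the bound on irregular levels. The expected number of levels in $[T_0,T)$ that are not orderly, counted on $\mathcal E$, is $o(T)$.

Suppose that $k$ and $k+1$ are both orderly. Then $\tau_{k+1}>\tau_j$ for every regular $j\in[T_0,k]$. For $j$ with the parity of $k$, this holds because $k+1$ is not premature. For the other $j$, we have $\tau_j<\tau_k<\tau_{k+1}$.

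Different such pairs therefore give different rounds $\tau_{k+1}$. With at most $(1-c')T$ rounds, $\Omega(T)$ levels must fail to be orderly. Markov's inequality gives $\Pr(\mathcal E)=o(1)$.

In both cases the success probability is at most $\eta/2+3/n+o(1)$, which is at most $\eta$ for large $n$. □
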